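# Optimal Rates for Single-Point Distributed Zeroth-Order Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhanna and Assaad showed that $n$ agents, each observing one noisy function value per iteration, can reduce the squared gradient norm of a non-convex objective on $\mathbb R^d$ at the rate $O(d^2K^{-1/3+\delta})$. They assume bounded iterates and a Hessian bounded in Frobenius norm. Under this Hessian assumption and bounded noise variance, we obtain the rate $O(d^{1/6}(nK)^{-1/3})$. The corresponding number of queries is smaller by a factor $d$ than the best earlier bound known to us. We also remove the hypothesis on the iterates. The noise variance can then grow along the trajectory, which costs a term of order $d^{1/8}(nK)^{-1/4}$. For bounded objectives and bounded variance, the same algorithm has the rate $O((nK)^{-1/4})$ in every dimension. We prove matching lower bounds: for the first two rates once $d$ exceeds a polylogarithmic threshold, and for the third in high dimension.

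## 1 Introduction

Let $n$ agents occupy the nodes of a connected graph and exchange messages along its edges. Together they seek an approximate stationary point of

$$\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_\xi f_i(x,\xi),\qquad x\in\mathbb R^d. \tag{1}$$

In one iteration, agent $i$ may communicate once with its neighbors and may observe $f_i(x,\xi)+\zeta_i$ at one point of its choice. The sample $\xi$ and the noise $\zeta_i$ are drawn afresh at every query, so subtracting two answers does not cancel them. We ask how many iterations $K$ are needed to produce $\hat x$ with $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\epsilon^2$.

Mhanna and Assaad (2024, Theorem 4.1) treat this problem by gradient tracking. Their bound loses an arbitrarily small power of $K$, has no linear speedup in $n$, and is reported to scale as $d^2$. It also presupposes that the iterates stay bounded. We improve it in all four respects.

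### 1.1 Related Work

**Table 1.** Leading term of the bound on $\mathbb E\|\nabla\mathcal F\|^2$ when the Hessian has Frobenius norm $O(1)$.

| Reference | Decision | Setting | Rate |
|---|---|---|---|
| Mhanna and Assaad (2024) | Distributed | Bounded iterates | $d^2K^{-1/3+\delta}$ |
| Akhavan et al. (2024) | Centralized | Bounded noise moments | $d^{2/3}K^{-1/3}$ |
| arXiv:2612.06907 | Centralized | Bounded variance | $d^{1/2}K^{-1/3}$ |
| This paper | Distributed | Bounded variance or iterates | $d^{1/6}(nK)^{-1/3}$ |
| This paper | Distributed | Growing variance, unrestricted iterates | $d^{1/8}(nK)^{-1/4}$ |
| This paper | Distributed | Bounded variance and objective | $(nK)^{-1/4}$ |

**Zeroth-Order Optimization with Independent Noise:** For Lipschitz gradients, Akhavan et al. (2024) use Poincaré inequalities to obtain $O(d^2\epsilon^{-6})$ queries, under weaker noise assumptions than ours. Liu et al. (2026) study one-point feedback for decision-dependent distributions. The $\Omega(d\epsilon^{-4})$ bound of Xia and Yuan (2026) is tight for a stronger oracle, which can reuse a sample.

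**Spectral Conditions on the Hessian:** Yue et al. (2023) showed that sums of Hessian singular values can replace the dimension in zeroth-order bounds. The closest result to ours is Corollary 4.4 of arXiv:2612.06907. It gives $O(\Lambda\Delta\epsilon^{-2}(1+\Lambda^2\sigma^2\epsilon^{-4}))$ queries, where $\Lambda$ bounds the trace norm of the Hessian, $\Delta$ is the initial gap and $\sigma^2$ is the noise variance. A Frobenius bound $H$ gives only $\Lambda\le\sqrt dH$, hence $d^{3/2}\epsilon^{-6}$ queries. We need $d^{1/2}\epsilon^{-6}$.

**Smoothing and Communication:** We use Gaussian smoothing (Nesterov and Spokoiny, 2017). Updating the radius together with the iterate appears in Gaussian homotopy methods (Iwakiri et al., 2022), although our update rule and its purpose differ. Sharing a random seed so that only scalars are transmitted is a device of Salimans et al. (2017).

**Lower Bounds:** Our chain construction borrows hidden directions and soft projections from Carmon et al. (2020), and the use of noise to slow down each link from Arjevani et al. (2023). The cost of a link comes from a hypercube argument in the spirit of Shamir (2013). Recursive hard instances in low dimension are known for exact oracles; see Zhou et al. (2026) and the references there. Forcing an algorithm to travel into a region of large variance was used for gradient oracles by Fazla et al. (2026).

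### 1.2 Challenges and Contribution

The usual analysis pays for the dimension twice. First, it compares the smoothed gradient with the gradient at the center of the Gaussian, which forces a small radius. We measure stationarity at the query points instead. The gradient there concentrates around the smoothed gradient, with no dependence on $d$.

Second, a step in a random direction increases the objective in proportion to the trace of the Hessian. We cancel this increase by reducing the smoothing variance by exactly the variance of the step. A cost is incurred only when the radius is restored.

Our contributions are the following.

- We prove an iteration bound with leading term $\sqrt d\,H^3\Delta\sigma^2/(n\epsilon^6)$, and a dimension-free bound for bounded objectives (Theorem 4.1).
- We bound the trajectory, so that no hypothesis on it is needed.
- We prove lower bounds that match up to absolute constants (Theorem 5.1). They also show that the exponent $1/3$ fails uniformly over the model of Mhanna and Assaad if their hypothesis on the iterates is dropped.

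### 1.3 Notation

As in Mhanna and Assaad (2024), $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The spectral norm is $\|\cdot\|_{\rm op}$, and $L^2$ refers to the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change between lines.

### 1.4 Problem Assumptions

**Assumption 1.1** (the local functions). Every $F_i$ is $G$-Lipschitz.

**Assumption 1.2** (the objective function). $\mathcal F$ is $C^2$, $\|\nabla^2\mathcal F(x)\|\le H$ for all $x$, and $\mathcal F(0)-\inf\mathcal F\le\Delta$. The number $D\in[\Delta,\infty]$ is an upper bound on $\sup\mathcal F-\inf\mathcal F$. The choice $D=\infty$ is always allowed.

**Assumption 1.3** (the noise). Given the past and the current query points, the agents' answers are uncorrelated. The answer of agent $i$ at $x$ has mean $F_i(x)$ and variance at most $\sigma^2+B^2\|x\|^2$.

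**Assumption 1.4** (the graph). The graph is connected and undirected. The agents know the constants above and share a random seed.

Assumption 1.3 covers the $L_\xi$-Lipschitz sample functions of Mhanna and Assaad, with $B^2=2\mathbb EL_\xi^2$ and $\sigma^2=2\max_i\operatorname{Var}(f_i(0,\xi)+\zeta_i)$. Their Appendix A.1 also needs these moments to be finite.

We write $\tau\ge1$ for the number of iterations used to average one scalar per agent. On a breadth-first spanning tree, twice the diameter suffices. Proposition 4.2 treats gossip averaging.

## 2 Algorithm Description

Fix $0<\epsilon^2\le H\Delta$ and set

$$\gamma=\frac{\epsilon}{3H},\qquad \beta=H\gamma^2,\qquad \kappa=\min\{\sqrt d\,\beta,\,D\},$$

$$\eta=\frac1{48(\kappa+\gamma G)},\qquad \nu=\frac{\beta^2}{48\eta\kappa},\qquad T=\Big\lceil\frac{\Delta+\kappa}{\eta\beta^2}\Big\rceil. \tag{2}$$

The agents maintain a common center $x_t$ and a smoothing variance $s_t\in[\gamma^2/2,\gamma^2]$.

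**Algorithm 1.** Start from $x_0=0$ and $s_0=\gamma^2$. For each epoch $t=0,\dots,T-1$:

1. Draw $z_t\sim\mathcal N(0,I_d)$ from the shared seed. Set
$$x_t^\pm=x_t\pm\sqrt{s_t}\,z_t,\qquad r_t=\max_\pm\|x_t^\pm\|,\qquad b_t=\max\Big\{1,\Big\lceil\frac{\sigma^2+B^2r_t^2}{n\nu}\Big\rceil\Big\}.$$
2. Over $2b_t$ iterations, agent $i$ queries each of $x_t^+$ and $x_t^-$ exactly $b_t$ times. Let $y_{i,t}$ be half of the mean answer at $x_t^+$ minus half of the mean answer at $x_t^-$.
3. Over $\tau$ iterations, compute $y_t=\frac1n\sum_iy_{i,t}$.
4. Let $a_t$ be the projection of $-\eta y_t$ onto $[-\frac12,\frac12]$, and set
$$x_{t+1}=x_t+a_t\sqrt{s_t}\,z_t,\qquad s'_{t+1}=(1-a_t^2)s_t. \tag{3}$$
5. If $s'_{t+1}\ge\gamma^2/2$, set $s_{t+1}=s'_{t+1}$. Otherwise *reset* to $s_{t+1}=\gamma^2$.

The output is $\hat x=x_t^+$ for a uniformly random epoch $t$.

The number of iterations is $K=\sum_t(2b_t+\tau)$, which is deterministic when $B=0$. No agent makes more than one query per iteration, and every message is a scalar.

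## 3 Convergence Result

The analysis follows the smoothed objective
$$u(x,s)=\mathbb E\,\mathcal F(x+\sqrt s\,z),\qquad z\sim\mathcal N(0,I_d).$$
We write $\nabla u$ for its gradient in $x$. The first lemma shows that the update (3) has a second-order remainder free of $d$.

**Lemma 3.1.** Fix $x$ and $0<s\le\gamma^2$. Put $g=\sqrt s\,\|\nabla u(x,s)\|$ and $\psi(z)=\frac12[\mathcal F(x+\sqrt sz)-\mathcal F(x-\sqrt sz)]$.

(i) There is a function $\Gamma\ge0$ with $\|\Gamma\|_{L^2}\le\beta$ such that, for almost every $z$ and all $|a|\le\frac12$,
$$u\big(x+a\sqrt sz,(1-a^2)s\big)\le u(x,s)+a\sqrt s\,\langle\nabla u(x,s),z\rangle+a^2\Gamma(z).$$

(ii) $\mathbb E\|\nabla\mathcal F(x+\sqrt sz)\|^2\le g^2/s+sH^2$.

(iii) $\mathbb E[\psi(z)z]=\sqrt s\,\nabla u(x,s)$ and $\|\psi^2\|_{L^2}\le4g^2+12\beta^2$.

The proof is in Appendix A. Part (i) holds for all $a$ simultaneously, so it applies to a step that depends on $z$ and on the noise. A reset raises $u$ by at most $\kappa$, and the number of resets is controlled by $\sum_ta_t^2$. Telescoping then gives the following result.

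**Theorem 3.2.** Under Assumptions 1.1–1.4,
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal F(x_t^+)\|^2\le\epsilon^2.$$

The proof is in Appendix B.

## 4 Convergence Rate

Define
$$m=\min\Big\{\sqrt d,\ \frac{HD}{\epsilon^2}\Big\},\qquad R^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\,r_t^2 .$$

**Theorem 4.1.** Under Assumptions 1.1–1.4, Algorithm 1 reaches the accuracy of Theorem 3.2 with
$$\mathbb EK\le C\Big(\frac{H\Delta}{\epsilon^2}+m\Big)\Big[\frac{mH^2(\sigma^2+B^2R^2)}{n\epsilon^4}+\tau\Big(m+\frac G\epsilon\Big)\Big]. \tag{4}$$
If the algorithm is run with $D=\infty$, then
$$R\le C\Big(\frac\Delta\epsilon+\frac{\sqrt d\,\epsilon}{H}\Big). \tag{5}$$

The proof is in Appendix C.

The network term in (4) is dominated as soon as $n\tau\epsilon^3(\epsilon+G)\le\sigma^2H^2$, a condition that does not involve $d$. In that range the theorem has three consequences.

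**Bounded variance.** For $B=0$, solving (4) for $\epsilon$ gives
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le CH\Big[\Big(\frac{\sqrt d\,\Delta\sigma^2}{nK}\Big)^{1/3}+\Big(\frac{d\sigma^2}{nK}\Big)^{1/2}\Big]. \tag{6}$$
For $B>0$ the same holds with $\sigma^2+B^2R^2$ and $\mathbb EK$ in place of $\sigma^2$ and $K$. Boundedness of $R$ is the counterpart of the hypothesis of Mhanna and Assaad.

**No hypothesis on the iterates.** For $B>0$ and $\sqrt d\,\epsilon^2\le H\Delta$, (4) and (5) give
$$\mathbb EK\le C\,\frac{\sqrt d\,H^3\Delta}{n\epsilon^6}\Big(\sigma^2+\frac{B^2\Delta^2}{\epsilon^2}\Big). \tag{7}$$

**Bounded objective.** For $B=0$ and $D<\infty$, in every dimension,
$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le CH\Big(\frac{D^2\sigma^2}{nK}\Big)^{1/4}. \tag{8}$$

If only $\|\nabla^2\mathcal F\|_{\rm op}\le L$ is known, taking $H=\sqrt dL$ in (6) gives the leading term $(d^2/(nK))^{1/3}$. This is the rate of Akhavan et al. with linear speedup.

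The spanning tree can be replaced by gossip. Let $W$ be a doubly stochastic matrix supported on the graph, with $\rho_w=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

**Proposition 4.2.** Let $B=0$. Replace step 3 by
$$\tau=\big\lceil(1-\rho_w)^{-1}\log\big(2nT(1+3G/\epsilon)^3\big)\big\rceil$$
multiplications by $W$. Each agent then rounds its value $y$ to $h\lfloor y/h+\vartheta_t\rfloor$, where $h=\sqrt{2\nu}$ and $\vartheta_t$ is a shared uniform variable on $[0,1)$. Then (4) holds, and the output of every agent satisfies $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le2\epsilon^2$.

The proof is in Appendix C.1.

## 5 Optimality of the Rate

**Theorem 5.1.** There are absolute constants $c_0,c,C>0$ with the following property. Let $\epsilon^2\le c_0H\Delta$ and $G\ge\sqrt{H\Delta}$. Consider any randomized method, even one with unlimited communication. Suppose that on every instance satisfying Assumptions 1.1–1.3 it uses at most $K$ iterations in expectation and achieves $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\epsilon^2$.

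(a) If $D=\infty$ and $d\ge C\log^2\big((nK+1)H\Delta/\epsilon^2\big)$, then
$$nK\ge c\,\sigma^2\Big(\frac{\sqrt d\,H^3\Delta}{\epsilon^6}+\frac{dH^2}{\epsilon^4}\Big).$$

(b) If the conditions of (a) hold and $\sqrt d\,\epsilon^2\le c_0H\Delta$, then also
$$nK\ge c\,\frac{\sqrt d\,H^3\Delta^3B^2}{\epsilon^8}.$$

(c) If $D=\Delta$ and $d\ge(HD/\epsilon^2)^2$, then
$$nK\ge c\,\frac{\sigma^2H^4D^2}{\epsilon^8}.$$

The proof is in Appendix D. Part (a) matches both terms of (6), parts (a) and (b) together match (7), and part (c) matches (8). Part (a) also shows that a dimension-free bound is impossible when $\mathcal F$ is only bounded below.

## 6 Conclusion

Under a Frobenius bound on the Hessian, the leading query cost of single-point distributed optimization grows as $\sqrt d$, and it is shared equally among the agents. Unrestricted iterates add $B^2\Delta^2/\epsilon^2$ to the effective noise variance. A bounded objective caps the dependence on $d$.

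Our guarantees concern a prescribed accuracy with known constants, and we do not address almost sure convergence. The lower bounds do not cover the network term, dimensions below the polylogarithmic threshold, or bounded objectives with $d\ll(HD/\epsilon^2)^2$.

## A Estimated Gradient

We prove Lemma 3.1 using the following standard facts (Nualart, 2006, Chapter 1). Let $\phi$ be $C^2$ with bounded gradient and Hessian, and let $\phi=\sum_{j\ge0}\phi_j$ be its orthogonal decomposition by Hermite degree. Then $\phi_0=\mathbb E\phi$, $\phi_1(z)=\langle\mathbb E\nabla\phi,z\rangle$, and
$$\mathbb E\|\nabla\phi\|^2=\sum_jj\|\phi_j\|_{L^2}^2,\qquad \mathbb E\|\nabla^2\phi\|^2=\sum_jj(j-1)\|\phi_j\|_{L^2}^2. \tag{9}$$
Mehler's formula states that, for $|a|<1$ and a standard Gaussian $w$,
$$\mathbb E_w\,\phi\big(az+\sqrt{1-a^2}\,w\big)=\sum_ja^j\phi_j(z)\quad\text{in }L^2. \tag{10}$$
The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$.

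Take $\phi(z)=\mathcal F(x+\sqrt sz)$. Then $\phi_0=u(x,s)$, $\phi_1(z)=\sqrt s\langle\nabla u(x,s),z\rangle$, $\|\phi_1\|_{L^2}=g$ and $\|\nabla^2\phi\|\le sH\le\beta$.

(i) The left side of (10) equals $u(x+a\sqrt sz,(1-a^2)s)$. Put $\Gamma=\sum_{j\ge2}2^{2-j}|\phi_j|$. By Cauchy–Schwarz and (9),
$$\|\Gamma\|_{L^2}\le\sqrt{4/3}\cdot\beta/\sqrt2\le\beta.$$
Wherever $\Gamma(z)<\infty$, the series in (10) converges uniformly for $|a|\le\frac12$. Both sides are then continuous in $a$. Outside a null set, (10) holds for all rational $a$ in this interval, and hence for all $a$ in it. The terms with $j\ge2$ sum to at most $a^2\Gamma(z)$.

(ii) Since $j\le j(j-1)$ for $j\ge2$, (9) gives $X:=\mathbb E\|\nabla\phi\|^2\le g^2+s^2H^2$. Divide by $s$.

(iii) The function $\psi$ is the odd part of $\phi$, so its component of degree one is $\phi_1$. This gives the first claim. The Poincaré inequality for $\|\nabla\phi\|^2$ gives
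$$\mathbb E\|\nabla\phi\|^4\le X^2+4\beta^2X\le(g^2+3\beta^2)^2.$$
The function $\psi|\psi|$ is odd and so has mean zero. Also $\nabla\psi(z)=\frac12(\nabla\phi(z)+\nabla\phi(-z))$. Therefore
$$\mathbb E\psi^4\le4\,\mathbb E\big[\psi^2\|\nabla\psi\|^2\big]\le4(\mathbb E\psi^4)^{1/2}(\mathbb E\|\nabla\phi\|^4)^{1/2},$$
and $(\mathbb E\psi^4)^{1/2}\le4g^2+12\beta^2$. ∎

## B Proof of Convergence

Let $\mathcal H_t$ be the history before $z_t$ is drawn, and put $g_t=\sqrt{s_t}\|\nabla u(x_t,s_t)\|\le\gamma G$. From (2) and $\epsilon^2\le H\Delta\le HD$,
$$\kappa\ge\beta,\qquad \nu\ge\beta^2,\qquad \eta\nu\le\beta/48,\qquad \eta(\kappa+g_t)\le1/48. \tag{11}$$

**One epoch.** Condition on $\mathcal H_t$ and use the notation of Appendix A at $(x_t,s_t)$. By Assumption 1.3 and the choice of $b_t$,
$$y_t=\psi(z_t)+e_t,\qquad \mathbb E[e_t\mid z_t]=0,\qquad \mathbb E[e_t^2\mid z_t]\le\nu/2.$$
Only the weaker bound $\mathbb E[e_t^2\mid z_t]\le\nu$ is used below. By Lemma 3.1(iii), the function $V(z)=\mathbb E[y_t^2\mid z_t=z]$ satisfies
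$$\|V\|_{L^2}\le4g_t^2+13\nu. \tag{12}$$
The projection in step 4 gives
$$a_t^2\le\eta^2y_t^2,\qquad |a_t+\eta y_t|=\big(\eta|y_t|-\tfrac12\big)_+\le\tfrac12\eta^2y_t^2. \tag{13}$$
We have $\mathbb E[y_t\phi_1(z_t)]=g_t^2$. Cauchy–Schwarz therefore yields
$$\mathbb E[a_t\phi_1]\le-\eta g_t^2+\tfrac12\eta^2g_t\|V\|_{L^2},\qquad \mathbb E[a_t^2(\Gamma+2\kappa)]\le3\kappa\eta^2\|V\|_{L^2}.$$
By (11) and (12), the two error terms add up to at most
$$\eta^2(2g_t+12\kappa)g_t^2+\tfrac{13}2\eta^2\nu g_t+39\eta^2\kappa\nu\le\eta\Big(\frac{g_t^2}4+\frac{g_t\beta}7+\frac{39}{48}\beta^2\Big)\le\eta\Big(\frac{g_t^2}2+\beta^2\Big).$$
Lemma 3.1(i) now gives
$$\mathbb E\big[u(x_{t+1},s'_{t+1})+2\kappa a_t^2\mid\mathcal H_t\big]\le u(x_t,s_t)-\frac\eta2g_t^2+\eta\beta^2. \tag{14}$$

**Resets.** We have $\partial_su=\frac12\mathbb E\operatorname{tr}\nabla^2\mathcal F(x+\sqrt sz)\le\frac12\sqrt dH$, and any two values of $u$ differ by at most $D$. Hence
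$$u(x,\gamma^2)-u(x,s)\le\kappa\qquad(0\le s\le\gamma^2).$$
In particular $u(0,\gamma^2)-\inf\mathcal F\le\Delta+\kappa$.

A reset occurs only when the product of the factors $1-a_t^2$ since the previous reset, or since the start, falls below $\frac12$. The corresponding $a_t^2$ then sum to more than $\frac12$. So all resets together raise $u$ by at most $2\kappa\sum_ta_t^2$.

**Telescoping.** Summing (14) over $t$ and using $u\ge\inf\mathcal F$, we get
$$\frac1T\sum_t\mathbb Eg_t^2\le2\beta^2+\frac{2(\Delta+\kappa)}{\eta T}\le4\beta^2. \tag{15}$$
By Lemma 3.1(ii) and $\gamma^2/2\le s_t\le\gamma^2$,
$$\frac1T\sum_t\mathbb E\|\nabla\mathcal F(x_t^+)\|^2\le\frac{8\beta^2}{\gamma^2}+\gamma^2H^2=\epsilon^2.$$
This proves Theorem 3.2. ∎

## C Rate of Convergence

We have $T\le2(\Delta+\kappa)/(\eta\beta^2)$. Consequently,
$$\mathbb EK\le T\Big(\frac{2(\sigma^2+B^2R^2)}{n\nu}+\tau+2\Big)\le96\,\frac{\Delta+\kappa}\beta\Big[\frac{2\kappa(\sigma^2+B^2R^2)}{n\beta^3}+(\tau+2)\frac{\kappa+\gamma G}\beta\Big].$$
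Substituting $\beta=\epsilon^2/(9H)$, $\kappa/\beta\le9m$ and $\gamma/\beta=3/\epsilon$ proves (4).

For (5), note that $\|\mathbb E[\varphi(z)z]\|\le\|\varphi\|_{L^2}$ for every $\varphi$. Lemma 3.1(iii) and (11)–(13) give
$$\|\mathbb E[a_tz_t\mid\mathcal H_t]\|\le\eta g_t+\tfrac12\eta^2\|V\|_{L^2}\le2\eta(g_t+\beta).$$
Since $\mathbb E\|z\|^4\le3d^2$, they also give
$$\mathbb E[a_t^2\|z_t\|^2\mid\mathcal H_t]\le\sqrt3\,d\,\eta^2(4g_t^2+13\nu).$$
Split $x_t=\sum_{k<t}\sqrt{s_k}\,a_kz_k$ into its predictable part and a martingale. Apply Cauchy–Schwarz to the former, orthogonality of increments to the latter, and then (15):
$$\mathbb E\|x_t\|^2\le C\gamma^2\big[(T\eta\beta)^2+dT\eta^2\nu\big].$$
When $D=\infty$ we have $d=\kappa^2/\beta^2$. Both terms in the bracket, and $d$ itself, are then at most $C(\Delta+\kappa)^2/\beta^2$. As $\mathbb Er_t^2\le2\mathbb E\|x_t\|^2+2\gamma^2d$, we obtain $R\le C(\Delta+\kappa)/\epsilon$, which is (5). ∎

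### C.1 Proof of Proposition 4.2

Consider the ideal run in which all agents round the exact average. The rounding error is conditionally centered and has variance at most $h^2/4=\nu/2$. Appendix B therefore applies to this run.

Let $\mathbf y_t=(y_{i,t})_i$ in the ideal run. By the Poincaré inequality and Assumption 1.1, $\mathbb Ey_{i,t}^2\le\gamma^2G^2+n\nu/2$. Thus $\mathbb E\|\mathbf y_t\|/h\le n(1+3G/\epsilon)$.

Every entry of $W^\tau\mathbf y_t$ lies within $\rho_w^\tau\|\mathbf y_t\|$ of the average. Some entry is therefore rounded differently from the average with probability at most $2\rho_w^\tau\mathbb E\|\mathbf y_t\|/h$. The actual and ideal runs coincide until this happens. By a union bound, they differ with probability at most $(1+3G/\epsilon)^{-2}$. Since $\|\nabla\mathcal F\|\le G$, this event adds at most $\epsilon^2/9$ to the error. ∎

## D Proof of the Lower Bounds

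### D.1 Reduction and an Information Bound

All our instances have $F_i=\mathcal F$ and independent Gaussian noise. Except in Appendix D.5, the noise has variance $\sigma^2$.

Given a function $f$ with $\|\nabla^2f\|\le H_0$, set
$$\mathcal F(x)=\mu f(20\epsilon x/\mu),\qquad \mu=400H_0\epsilon^2/H. \tag{16}$$
Then $\|\nabla^2\mathcal F\|\le H$, and gradients are multiplied by $20\epsilon$. A query to $\mathcal F$ amounts to a query to $f$ with noise of standard deviation $\varsigma=\sigma/\mu$.

Simulate the method sequentially and stop it after $N=\lfloor8nK\rfloor$ queries. By Markov's inequality, this changes the output with probability at most $\frac18$. Call a random function $f$ *hard* if every deterministic algorithm with $N$ queries has
$$\mathbb P\big(\|\nabla f(\hat x)\|\ge\tfrac1{10}\big)\ge\tfrac12.$$
Conditioning on the seed extends this to randomized algorithms. A hard $f$ thus forces $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\ge\frac38(2\epsilon)^2>\epsilon^2$. It suffices to construct a hard $f$ whenever $N$ is below the claimed bound.

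A *key* of length $p$ is a uniform element $v$ of $\{\pm p^{-1/2}\}^p$. For fixed $y$ and $r>0$, Hoeffding's inequality gives
$$\mathbb P(\langle v,y\rangle>r)\le\exp\big(-pr^2/(2\|y\|^2)\big). \tag{17}$$

**Lemma D.1.** Let $v$ be a key of length $p$, and let $O$ consist of $N$ answers $h_k(v)+\varsigma\xi_k$ with independent standard Gaussian $\xi_k$. Suppose the function $h_k$ and a vector $y_k$ are determined by the earlier answers, and $|\partial_jh_k|\le|y_{k,j}|$ for all $j$. Let $\alpha>0$, and let $\mathcal E$ satisfy $\mathbb P((v,o)\in\mathcal E)\le e^{-\alpha}$ for each fixed $o$. Then
$$\mathbb P((v,O)\in\mathcal E)\le\frac1\alpha\Big(1+\frac1{2p\varsigma^2}\,\mathbb E\sum_k\|y_k\|^2\Big).$$

*Proof.* The coordinates of $v$ are independent, so the mutual information satisfies $I(v;O)\le\sum_jI(v_j;O\mid v_{-j})$. The $j$th term is at most the expected Kullback–Leibler divergence between the law of $O$ under $v$ and its law when $v_j$ is replaced by $0$. By the chain rule, this is at most $\mathbb E\sum_ky_{k,j}^2/(2p\varsigma^2)$. Data processing for the indicator of $\mathcal E$ gives $I(v;O)\ge\alpha\,\mathbb P((v,O)\in\mathcal E)-\log2$. ∎

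### D.2 Proof of Part (c)

Let $v$ be a key of length $p=\lfloor(HD/(1600\epsilon^2))^2\rfloor$. For small $c_0$ we have $32\le p\le d$. Define
$$f(x)=\sum_{j\le p}\big(p^{-1/2}\sin x_j+v_j\cos x_j\big).$$
Then $|f|\le\sqrt{2p}$, $\|\nabla f\|\le\sqrt2$ and $\|\nabla^2f\|\le\sqrt2=:H_0$. After (16), the oscillation is at most $D$ and the Lipschitz constant is at most $G$. Moreover,
$$\|\nabla f(x)\|^2=1-p^{-1/2}\sum_{j\le p}v_j\sin2x_j.$$
By (17), a fixed $x$ has $\|\nabla f(x)\|<\frac1{10}$ with probability at most $e^{-p/8}$. Lemma D.1, with $\|y_k\|^2\le p$, bounds the probability of this event at $\hat x$ by $\frac8p(1+N/(2\varsigma^2))$.

So $f$ is hard when $N\le p\varsigma^2/16$. Since $p\varsigma^2\ge c\,\sigma^2H^4D^2/\epsilon^8$, part (c) follows. ∎

### D.3 The Second Term of Part (a)

**Construction.** Let $\varrho(x)=1+\sqrt{d+\|x\|^2}-\sqrt d$. Then $\|\nabla\varrho\|\le1$ and $\|\nabla^2\varrho\|\le1$. Fix a smooth $\chi\ge0$ that vanishes outside $(\frac12,2)$ and satisfies $\sum_{k\ge0}\chi(r/2^k)=1$ for $r\ge1$.

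Let $k_*=\lfloor\log_2\sqrt d\rfloor$ and $p=\lfloor d/2\rfloor$. Draw independent keys $v_0,\dots,v_{k_*}$ of length $p$. Place the keys of even index on the first $p$ coordinates and those of odd index on the next $p$. Define
$$f(x)=\varrho(x)+\frac12\sum_{k=0}^{k_*}2^k\,\chi\Big(\frac{\varrho(x)}{2^k}\Big)\sin\frac{\langle v_k,x\rangle}{2^k}.$$

Call $k\le k_*$ *active* at $x$ if $2^{k-1}<\varrho(x)<2^{k+1}$. At most two indices are active, and their keys are orthogonal. It follows that $f\ge0$, $f(0)=1$, $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le C$. For the last bound, the Hessian is a bounded multiple of $\nabla^2\varrho$ plus boundedly many rank-one matrices of bounded norm. For small $c_0$, (16) therefore gives an admissible instance.

**Where the gradient can be small.** Fix $\delta=\min\{\frac1{600},\frac1{2\|\chi'\|_\infty}\}$. Suppose that $|\langle v_k,x\rangle|\le\delta2^k$ for all active $k$. Then $\nabla f=b\nabla\varrho+w$, where $b\in[\frac12,\frac32]$ and
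$$w=\tfrac12\sum_k\chi(\varrho/2^k)\cos\big(\langle v_k,x\rangle/2^k\big)\,v_k.$$
For active $k$ we have $|\langle v_k,\nabla\varrho\rangle|\le2\delta\varrho/\sqrt{d+\|x\|^2}\le2\delta$. Hence
$$\|\nabla f\|^2\ge\tfrac14\|\nabla\varrho\|^2+\|w\|^2-3\delta.$$
If $\varrho\le2^{k_*}$, one of the weights $\chi(\varrho/2^k)$ is at least $\frac12$, so $\|w\|\ge\frac18$. Otherwise $\varrho>\sqrt d/2$, which gives $\|\nabla\varrho\|\ge\frac35$ for $d\ge16$. In both cases $\|\nabla f\|^2\ge\frac1{64}-3\delta\ge\frac1{100}$.

**Information.** Let $\mathcal E_k$ be the event that $k$ is active at $\hat x$ and $|\langle v_k,\hat x\rangle|>\delta2^k$. Wherever $k$ is active,
$$\|x\|^2=(\varrho-1)(\varrho-1+2\sqrt d)\le2^{k+3}\sqrt d.$$
By (17), for a fixed output and large $d$, the event $\mathcal E_k$ has probability at most $\exp(-c\,2^k\sqrt d)$.

The derivative of $f(x)$ in a coordinate of $v_k$ vanishes unless $k$ is active. It is always bounded in absolute value by that of the corresponding coordinate of $x$. Let $N_k$ count the queries at which $k$ is active. Lemma D.1, conditionally on the other keys, gives
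$$\mathbb P(\mathcal E_k)\le\frac{C}{2^k\sqrt d}+\frac{C\,\mathbb EN_k}{d\varsigma^2}.$$
Since $\sum_kN_k\le2N$, the function $f$ is hard when $d\ge C$ and $N\le cd\varsigma^2$. This proves $nK\ge c\,d\sigma^2H^2/\epsilon^4$. ∎

### D.4 The First Term of Part (a)

We may assume $\sqrt d\,\epsilon^2\le c_0H\Delta$, since otherwise the second term dominates up to a constant. We construct a function that forces an algorithm to learn $2^J$ keys of length at least $d/2$, one after another, on the same coordinates.

**Step 1: registers.** Let $J\ge1$, $q=\lfloor d/(4J)\rfloor$ and $p=d-2Jq\ge d/2$. Split the coordinates into *registers* $w_0\in\mathbb R^p$ and $w_j,w_j'\in\mathbb R^q$ for $1\le j\le J$. Registers of index $j$ have *scale* $\ell_j=(3/2)^j$. Put
$$\Omega(y)=\sqrt{1+\|y\|^2},\qquad \pi(y)=\nabla\Omega(y)=\frac y{\Omega(y)},\qquad \Phi=\frac15\sum\ell\,\Omega(w/\ell),$$
where the sum runs over all registers $w$ with their scales $\ell$.

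**Lemma D.2.** If $\|v\|=1$, $\langle v,\pi(y)\rangle\le\frac12$ and $k\ge1$, then $\|\frac15\pi(y)-k\nabla^2\Omega(y)v\|\ge\frac1{10}$.

*Proof.* The matrix $\nabla^2\Omega$ has eigenvalue $\Omega^{-3}$ along $\pi$ and $\Omega^{-1}$ on the orthogonal complement. If $\|\pi\|\le\frac34$, then $\Omega^{-3}\ge(7/16)^{3/2}>\frac14$, and the norm is at least $\frac14-\frac3{20}=\frac1{10}$.

Otherwise write $v=v_\parallel\pi/\|\pi\|+v_\perp$. Then $v_\parallel\le\frac23$, so $v_\parallel\le\|v_\perp\|$. The vector in question has component $\frac15\|\pi\|-k\Omega^{-3}v_\parallel$ along $\pi$, and its orthogonal part has norm $k\Omega^{-1}\|v_\perp\|$. These two numbers sum to at least $\frac3{20}$, so the norm is at least $3/(20\sqrt2)>\frac1{10}$. ∎

**Step 2: joining stages.** A *stage* of height $A$ on a set of registers is a pair $(U,S)$ of smooth functions of those registers, with $0\le U\le A$ and $0\le S\le1$, such that at every point and for every constant $b\ge0$,
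$$\|\nabla(\Phi-U-bS)\|<\tfrac1{10}\quad\Longrightarrow\quad S=1. \tag{18}$$
The gradient is taken in those registers only. The *trivial* pair $(0,1)$ is a stage of height $0$ on any set of registers.

Fix a smooth nondecreasing $\lambda$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\omega(\theta)=\int_{-\infty}^\theta\lambda(2s)\,ds$. Then $\omega=0$ for $\theta\le\frac18$ and $\omega'=1$ for $\theta\ge\frac14$.

Let $(U_1,S_1)$ and $(U_2,S_2)$ be stages of heights $A_1,A_2$ on the same registers. Take a new register $w$ of scale $\ell$ and a new key $v$, and set $\theta=\langle v,\pi(w/\ell)\rangle\in(-1,1)$. The *join* of the two stages through $w$ is
$$U=(1-\lambda(\theta))\big(U_1+\ell(1+\theta)S_1\big)+\lambda(\theta)\big(A_1+2\ell+U_2\big)+\ell\,\omega(\theta),\qquad S=\lambda(\theta)S_2. \tag{19}$$

We check that it is a stage of height $A_1+A_2+3\ell$. The range conditions are immediate. The coefficient of $\lambda'$ in $\partial_\theta(U+bS)$ is nonnegative, so
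$$k:=\ell^{-1}\partial_\theta(U+bS)\ge(1-\lambda(\theta))S_1+\omega'(\theta).$$
The gradient of $\Phi-U-bS$ in $w$ is $\frac15\pi-k\nabla^2\Omega\,v$, evaluated at $w/\ell$. Suppose the full gradient has norm below $\frac1{10}$.

- If $\theta\le\frac14$, property (18) for the first stage, with coefficient $\ell(1+\theta)$, gives $S_1=1$. Then $k\ge1$, contradicting Lemma D.2.
- If $\frac14<\theta\le\frac12$, then $k\ge\omega'=1$, which is the same contradiction.
- Hence $\lambda(\theta)=1$. Property (18) for the second stage gives $S_2=1$, so $S=1$.

**Step 3: recursion.** Let $\mathsf G_0$ be the join of two trivial stages through $w_0$. To obtain $\mathsf G_j$, join two copies of $\mathsf G_{j-1}$ through $w_j$. Then join the result, as first stage, with the trivial stage through $w_j'$. All keys are independent.

Write $\mathsf G_J=(U,S)$ and define $f=\Phi-U$. There are $M\le3\cdot2^J$ keys. Exactly $2^J$ of them belong to $w_0$, and we call these *base keys*.

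The heights satisfy $A^{(0)}=3$ and $A^{(j)}=2A^{(j-1)}+6\ell_j$, so $A^{(j)}\le21\cdot2^j$. Since $\Phi$ is minimal at $0$, we get $f(0)-\inf f\le21\cdot2^J$.

We next bound the derivatives. In a join at level $j$, we have $\|\nabla\theta\|\le1/\ell_j$ and $\|\nabla^2\theta\|_{\rm op}\le6/\ell_j^2$. The function $S_1$ is a product of at most two factors of the form $\lambda(\theta)$, at scales $\ell_j$ or $\ell_{j-1}$. It therefore obeys the same bounds up to a constant.

By (19), $U$ differs from $(1-\lambda)U_1+\lambda U_2$ by a function whose gradient is $O(2^j/\ell_j)$ and whose Hessian has spectral norm $O(2^j/\ell_j^2)$. Hence
$$\sup\|\nabla U\|\le\max_i\sup\|\nabla U_i\|+C(4/3)^j,$$
so the gradients at level $j$ are $O((4/3)^j)$. The product rule then gives
$$\sup\|\nabla^2U\|_{\rm op}\le\max_i\sup\|\nabla^2U_i\|_{\rm op}+C(8/9)^j.$$
Summing over the levels, we obtain
$$\|\nabla f\|\le C(4/3)^J,\qquad \|\nabla^2f\|_{\rm op}\le C,\qquad \|\nabla^2f\|\le C\sqrt d=:H_0.$$

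Choose the largest $J$ with $42\cdot2^J\mu\le\Delta$. For small $c_0$, we have $J\ge1$ and $2^J\asymp H\Delta/(\sqrt d\,\epsilon^2)$. After (16), the Lipschitz constant is at most $C\epsilon2^{J/2}\le Cd^{-1/4}\sqrt{H\Delta}\le G$. The hypothesis on $d$ ensures that
$$q\ge128\log\big(4(N+1)M\big). \tag{20}$$

**Step 4: the keys are revealed in order.** In each join, list the keys of the first stage, then the new key, then the keys of the second stage. This orders all keys as $v_1,\dots,v_M$, with associated functions $\theta_1,\dots,\theta_M$. Since $S=\lambda(\theta_M)$, property (18) shows that
$$\|\nabla f(x)\|<\tfrac1{10}\quad\Longrightarrow\quad\theta_M(x)>\tfrac18. \tag{21}$$

For each $t$ there are functions $P_t,Q_t$, determined by $v_1,\dots,v_{t-1}$, such that
$$\theta_s(x)\le\tfrac18\ \text{ for all }s\ge t\quad\Longrightarrow\quad S(x)=0\ \text{ and }\ U(x)=P_t(x)+Q_t(x)\theta_t(x). \tag{22}$$
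Moreover, $0\le Q_t\le1$ when $v_t$ is a base key. This follows by induction over (19):

- If $v_t$ belongs to the first stage, then $\lambda(\theta)=\omega(\theta)=S_1=0$, so $U=U_1$.
- If $v_t$ is the new key, then $\lambda(\theta)=\omega(\theta)=0$, so $U=U_1+\ell S_1+\ell S_1\theta$.
- If $v_t$ belongs to the second stage, then $S_2=0$. Also, $U$ equals $\lambda(\theta)U_2$ plus a function of earlier keys, and $\theta$ involves only an earlier key.

**Step 5: counting queries.** Regard the output as query $N+1$, and let the algorithm repeat it forever. Consider an ideal experiment with a pointer $t$, initially $1$. At a query $x$, the pointer increases by one if $t\le M$ and $\theta_t(x)>\frac18$. With the updated pointer, the answer is $\Phi(x)-P_t(x)-Q_t(x)\theta_t(x)$ plus noise. When $t=M+1$, it is $f(x)$ plus noise.

Call the experiment *exceptional* if one of the first $N+1$ queries has $\theta_s(x)>\frac18$ for some $s$ larger than the pointer before its update. In the ideal experiment, such keys are independent of the past. By (17) and (20), the exceptional event has probability at most $(N+1)Me^{-q/128}\le\frac14$.

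Outside this event, (22) shows that the ideal and true answers agree. By (21), an output with small gradient then requires the pointer to reach $M+1$ by query $N+1$.

Let $L=\lfloor2N/2^J\rfloor$. Call a base key *fast* if the pointer reaches it and leaves it after at most $L$ answers. If the pointer reaches $M+1$ by query $N+1$, at least half of the base keys are fast.

Condition on the history at the moment the pointer reaches a base key $v_t$. This key is still uniform. Freeze the pointer at $t$ for $L$ answers. The key is fast only if one of the $L+1$ queries so determined has $\theta_t>\frac18$. For fixed answers, (17) and (20) bound the probability of this by $(L+1)e^{-p/128}\le e^{-p/256}$.

Lemma D.1 applies with $y_k=\pi(w_0)$, evaluated at the $k$th query, so that $\|y_k\|\le1$. The key is thus fast with probability at most
$$\frac{256}p+\frac{128L}{p^2\varsigma^2}\le\frac18,$$
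provided that $p\ge4096$ and $N\le2^Jp^2\varsigma^2/4096$.

By Markov's inequality, the probability that at least half of the base keys are fast is at most $\frac14$. Therefore
$$f\text{ is hard whenever }N\le c\,2^Jd^2\varsigma^2. \tag{23}$$
With $\varsigma\asymp\sigma H/(\sqrt d\,\epsilon^2)$, this gives $nK\ge c\sqrt d\,H^3\Delta\sigma^2/\epsilon^6$ and completes part (a). ∎

### D.5 Proof of Part (b)

Carry out Appendix D.4 in $d-1$ coordinates, call the remaining coordinate $r$, and put $A=21\cdot2^J$. Define
$$\tilde f(x,r)=\Phi(x)-\lambda(r/A)\,U(x)-\int_0^r\big(1-\lambda(s/(2A))\big)\,ds.$$
Its initial gap is at most $2A$, and it obeys the derivative bounds of Step 3 with larger constants. Choose $H_0$ and $J$ accordingly.

For $r\le A/2$ we have $\partial_r\tilde f\le-1$. For $r>A/2$ we have $\nabla_x\tilde f=\nabla f$. Hence $\|\nabla\tilde f(x,r)\|<\frac1{10}$ implies $\|\nabla f(x)\|<\frac1{10}$.

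Let $\mathcal F$ be the rescaling (16) of $\tilde f$. Use the sample functions $f_i(X,\xi)=\mathcal F(X)+B\xi X_d$ for $X\in\mathbb R^d$, with $\xi\sim\mathcal N(0,1)$. They are Lipschitz in $X$ and satisfy Assumption 1.3.

An answer at $r\le A/4$ does not depend on the keys. At $r>A/4$, the normalized noise has standard deviation at least $\varsigma=BA/(80\epsilon)$. Such an answer can be simulated from one observation of $f(x)$ at noise level $\varsigma$: multiply by $\lambda(r/A)\le1$, then add known terms and independent Gaussian noise. By (23),
$$nK\ge c\,2^Jd^2\,\frac{B^2A^2}{\epsilon^2}\ge c\,\frac{\sqrt d\,H^3\Delta^3B^2}{\epsilon^8}.$$
This proves part (b). ∎
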